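# Strong Kuhn-Tucker Optimality with Limiting Subgradients: An Abadie Condition along Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study locally Lipschitz multiobjective problems in $\mathbb R^n$ with inequality constraints. We introduce an Abadie-type condition in which the rays of the linearizing cone are replaced by Lipschitz arcs. Suppose that the cone generated by the Clarke subgradients of the active constraints is closed. Then the new condition is necessary and sufficient for the following property: whatever the locally Lipschitz objectives, Geoffrion proper efficiency implies strong Kuhn-Tucker conditions with the limiting subdifferentials of the objectives. For Clarke regular constraints, the closedness is necessary as well. A version of the condition that depends on the objectives gives a theorem containing Zhao's strong Kuhn-Tucker theorem as a special case. Examples separate the conditions.

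**Key words:** *nonsmooth multiobjective optimization, regularity conditions, strong Kuhn-Tucker conditions, limiting subdifferential, Geoffrion properly efficient solution*

**Mathematics Subject Classification:** *90C29, 90C46, 49J52*

## 1 Introduction

A multiplier rule for a multiobjective problem is called strong if every objective receives a positive multiplier. Such a rule needs a hypothesis on the constraints (a constraint qualification), or on the constraints and objectives together (a regularity condition). For nonsmooth data, its strength also depends on the subdifferential used. The Clarke subdifferential is the convex hull of the limiting (Mordukhovich) subdifferential, and taking the hull can create multipliers at points that are not properly efficient.

For differentiable problems, strong Kuhn-Tucker conditions were studied by Maeda [11] and by Burachik and Rizvi [1]. Locally Lipschitz versions appear in [7, 10]. Zhao [19, Theorem 4.2] proved them, with Clarke subdifferentials, at Geoffrion properly efficient solutions. He assumed an extended generalized Abadie regularity condition (EGARC) and the closedness of one cone for each objective, and he asked for weaker regularity conditions. Xiao, Tuyen, Yao and Wen [16] obtained the primal form of his result under a weaker condition (WARC). The alternative theorems that lead from the primal to the dual form are studied in [5, 7].

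Weakest constraint qualifications are known for differentiable data. They are due to Gould and Tolle [8] for one objective, and to Haeser and Ramos [9] and Stein and Volk [14] for several. For Lipschitz data, Ye [18] gave multiplier rules with the convex Michel-Penot subdifferential. Rules with the limiting subdifferential are usually derived from metric regularity, calmness or asymptotic regularity [12, 17]. To our knowledge, the weakest constraint qualification for the limiting rule has not been identified in the literature.

This paper identifies it when the constraints enter through their Clarke subgradients and these generate a closed cone. The condition requires every Lipschitz arc with increments in the linearizing cone to approach the feasible set to first order along a sequence. Sufficiency is proved in Theorem 4.6, with sharp bounds on the multipliers, and necessity in Theorem 4.8. The latter also shows that, for Clarke regular constraints, the closedness is itself necessary. Theorem 4.3 is a version with a regularity condition depending on the objectives. Its simplest case is Zhao's theorem, with both of his hypotheses weakened. The subdifferential used for the objectives is contained in both the limiting and the Michel-Penot subdifferentials.

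## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. For $X\subseteq\mathbb R^n$, $\operatorname{cone}X$ is the smallest convex cone containing $X$ and $0$. The support function of $X$ is $\sigma(X,d)=\sup_{\xi\in X}\langle\xi,d\rangle$, and its polar cone is $X^\circ=\{d\mid\sigma(X,d)\le0\}$. The problem is

$$\text{(P)}\qquad \min f(x)=(f_1(x),\dots,f_l(x))\quad\text{s.t.}\quad g_j(x)\le0,\ j\in J=\{1,\dots,m\},$$

where all functions are locally Lipschitz on $\mathbb R^n$. Put $I=\{1,\dots,l\}$, let $S$ be the feasible set, fix $\bar x\in S$, and let $J(\bar x)=\{j\mid g_j(\bar x)=0\}$. The contingent cone is

$$T(S,\bar x)=\Big\{d\ \Big|\ \liminf_{t\downarrow0}\operatorname{dist}(\bar x+td,S)/t=0\Big\}.$$

**Definition 2.1** ([6])**.** The point $\bar x$ is *locally Geoffrion properly efficient with constant $M>0$* if the following holds for all $x\in S$ near $\bar x$. Whenever $f_i(x)<f_i(\bar x)$, there is $k\in I$ with
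$$f_i(\bar x)-f_i(x)\le M\,(f_k(x)-f_k(\bar x)).$$
We then put $a=\max\{1,(l-1)M\}$.

For $l=1$ this is local minimality.

**Definition 2.2** ([13, 18])**.** Let $\varphi:\mathbb R^n\to\mathbb R$ be locally Lipschitz. The Fréchet subdifferential $\hat\partial\varphi(x)$ consists of the vectors $\xi$ with
$$\varphi(z)\ge\varphi(x)+\langle\xi,z-x\rangle+o(|z-x|).$$
The limiting subdifferential $\partial\varphi(x)$ consists of the limits of sequences $\xi_k\in\hat\partial\varphi(x_k)$ with $x_k\to x$. The Clarke subdifferential is $\partial_c\varphi(x)=\operatorname{conv}\partial\varphi(x)$, and its support function is the Clarke derivative $\varphi^\circ(x,\cdot)$. The Michel-Penot subdifferential $\partial_\diamond\varphi(x)$ is the compact convex set with support function
$$\varphi^\diamond(x,v)=\sup_{y}\limsup_{t\downarrow0}\frac{\varphi(x+ty+tv)-\varphi(x+ty)}{t}.$$

**Lemma 2.3** ([13, Chapters 8–10])**.** *For locally Lipschitz functions the following hold.*

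(i) *The map $\partial\varphi$ has nonempty compact values, is locally bounded and has closed graph. It contains $0$ at each local minimizer.*

(ii) $\partial(\varphi_1+\varphi_2)(x)\subseteq\partial\varphi_1(x)+\partial\varphi_2(x)$, *and* $\partial(\lambda\varphi)(x)=\lambda\partial\varphi(x)$ *for* $\lambda>0$.

(iii) *If $h:\mathbb R^n\to\mathbb R^l$ is locally Lipschitz and $\Theta:\mathbb R^l\to\mathbb R$ is convex, then*
$$\partial(\Theta\circ h)(x)\subseteq\bigcup_{\lambda\in\partial\Theta(h(x))}\partial\langle\lambda,h\rangle(x).$$

For a scalar or vector valued locally Lipschitz $\varphi$ and $t>0$, put $\varphi_t(y)=(\varphi(\bar x+ty)-\varphi(\bar x))/t$. By the Arzelà-Ascoli theorem, every sequence $t_k\downarrow0$ has a subsequence along which $\varphi_{t_k}$ converges uniformly on bounded sets. The limits are globally Lipschitz. We call them the *blow-ups* of $\varphi$.

**Definition 2.4.** For scalar $\varphi$, let
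$$\partial_b\varphi(\bar x)=\operatorname{cl}\bigcup\{\hat\partial h(y)\mid h\text{ is a blow-up of }\varphi,\ y\in\mathbb R^n\}.$$

This set contains $\partial h(y)$ for every blow-up $h$ and every $y$, so it is nonempty. It equals $\{\nabla\varphi(\bar x)\}$ if $\varphi$ is differentiable at $\bar x$. The idea of keeping only the subgradients visible at the scale of the distance to $\bar x$ is due to Treiman [15], and we claim no novelty for it.

**Lemma 2.5.** $\partial_b\varphi(\bar x)\subseteq\partial\varphi(\bar x)\cap\partial_\diamond\varphi(\bar x)$. *In particular, $\partial_b\varphi(\bar x)$ is compact.*

*Proof.* Both sets on the right are closed. So it suffices to consider $\xi\in\hat\partial h(y)$, where $h=\lim\varphi_{t_k}$. For $s>0$ we have $h(y+sv)-h(y)\le s\varphi^\diamond(\bar x,v)$. Hence $\langle\xi,v\rangle\le\varphi^\diamond(\bar x,v)$ for all $v$, and $\xi\in\partial_\diamond\varphi(\bar x)$.

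Let $\eta>0$. On a small closed ball centered at $y$, the function $h(z)-\langle\xi,z\rangle+\eta|z-y|$ has $y$ as its only minimizer. Therefore minimizers $z_k$ of $\varphi_{t_k}(z)-\langle\xi,z\rangle+\eta|z-y|$ on this ball tend to $y$. For large $k$, Lemma 2.3 gives
$$\xi\in\partial\varphi_{t_k}(z_k)+\eta\mathbb B=\partial\varphi(\bar x+t_kz_k)+\eta\mathbb B.$$
Letting $k\to\infty$ and then $\eta\downarrow0$ yields $\xi\in\partial\varphi(\bar x)$. □

The next lemma uses a piecewise linear scalarization of a familiar kind; compare [2].

**Lemma 2.6.** *Let $\bar x$ be locally Geoffrion properly efficient with constant $M$. Put*
$$\Theta(y)=\max_{\lambda\in[1,a]^l}\langle\lambda,y\rangle,\qquad \varphi(x)=\Theta(f(x)-f(\bar x)),$$
$$Z=\Big\{\sum_{i\in I}\lambda_i\xi_i\ \Big|\ \lambda\in[1,a]^l,\ \xi_i\in\partial_bf_i(\bar x)\Big\}.\tag{2.1}$$
*Then $\varphi\ge0$ on $S$ near $\bar x$, the set $Z$ is compact, and $\partial_b\varphi(\bar x)\subseteq Z$.*

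*Proof.* Let $x\in S$ be near $\bar x$ and let $y=f(x)-f(\bar x)$. If $y$ has no negative component, then $\Theta(y)\ge0$. Otherwise let $y_i<0$ be its smallest component, and choose $k$ with $-y_i\le My_k$. Then $y_k>0$ and
$$\Theta(y)\ge ay_k+(l-1)y_i\ge(a-(l-1)M)y_k\ge0.$$

Compactness of $Z$ follows from Lemma 2.5. Since $\Theta$ is positively homogeneous, $\varphi_t=\Theta\circ f_t$. Passing to a subsequence, we can write any blow-up of $\varphi$ as $\Theta\circ h$, where each $h_i$ is a blow-up of $f_i$. All subgradients of $\Theta$ lie in $[1,a]^l$. Hence Lemma 2.3 (ii) and (iii) give $\partial(\Theta\circ h)(y)\subseteq Z$ for every $y$. As $Z$ is closed, the inclusion follows. □

The following is a case of the multidirectional mean value inequality of Clarke and Ledyaev [3]. We include a short proof.

**Lemma 2.7.** *Let $h$ be Lipschitz on $\mathbb R^n$, let $V$ be nonempty, compact and convex, and let $c>0$. Suppose that $\min_{v\in V}\langle\xi,v\rangle\le-c$ for every Fréchet subgradient $\xi$ of $h$ at any point. Then*
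$$\min_{v\in V}h(y+v)\le h(y)-c\quad\text{for all }y.$$

*Proof.* We may take $y=0$ and $h(0)=0$. Suppose that $\min_Vh>-b$ for some $b\in(0,c)$. Let $\Lambda$ be a Lipschitz constant of $h$, and choose $\kappa>0$ with $\min_Vh+b>\Lambda^2/(2\kappa)$. Consider
$$\Phi(z,w,s)=h(z)+bs+\tfrac\kappa2|z-w|^2,\qquad z\in\mathbb R^n,\ s\in[0,1],\ w\in sV.$$
This function is coercive in $z$, so it has a minimizer $(z,w,s)$. The minimum is at most $\Phi(0,0,0)=0$. Since $\Phi(z,w,s)\ge h(w)+bs-\Lambda^2/(2\kappa)$, we must have $s<1$.

Minimality in $z$ gives $\xi=\kappa(w-z)\in\hat\partial h(z)$. For $v\in V$ and small $\tau>0$, the triple $(z,w+\tau v,s+\tau)$ is admissible, by convexity of $V$. Differentiating at $\tau=0$ gives $b+\langle\xi,v\rangle\ge0$. Thus $\min_{v\in V}\langle\xi,v\rangle\ge-b>-c$, a contradiction. □

We next construct a descent arc. This is a version of the weak decrease principle [4, Chapter 4] in which only $\partial_b\varphi(\bar x)$ is controlled.

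**Lemma 2.8.** *Let $\varphi$ be locally Lipschitz with $\varphi(\bar x)=0$, let $V$ be nonempty, compact and convex, and let $c>0$. Suppose that $\min_{v\in V}\langle\xi,v\rangle\le-c$ for all $\xi\in\partial_b\varphi(\bar x)$. Then there are $\delta>0$ and $\gamma:[0,\delta]\to\mathbb R^n$ with $\gamma(0)=\bar x$ and*
$$\gamma(t)-\gamma(s)\in(t-s)V,\qquad\varphi(\gamma(t))\le-ct/8\qquad(0\le s\le t\le\delta).$$

*Proof.* Take $\bar x=0$. Let $R=\max_{v\in V}|v|$, and let $\Lambda$ be a Lipschitz constant of $\varphi$ on a ball around $0$. Fix $\theta\in(0,1)$ with $\Lambda R\theta\le c/4$. We claim that there is $\delta>0$ such that
$$\min_{v\in V}\varphi(x+\theta tv)\le\varphi(x)-c\theta t/2\qquad(0<t\le\delta,\ x\in tV).\tag{2.2}$$
Otherwise there are $t_k\downarrow0$ and $y_k\in V$ with $\varphi_{t_k}(y_k+\theta v)>\varphi_{t_k}(y_k)-c\theta/2$ for all $v\in V$. Along a subsequence, $y_k\to y$ and $\varphi_{t_k}$ tends to a blow-up $h$. Then $\min_{v\in V}h(y+\theta v)\ge h(y)-c\theta/2$. This contradicts Lemma 2.7, applied with $\theta V$ and $\theta c$.

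Decrease $\delta$ so that $\Lambda$ is a Lipschitz constant on $R\delta\mathbb B$, and put $t_j=\delta(1+\theta)^{-j}$. For a fixed $N$, choose $x_N\in t_NV$. By (2.2) we can choose successively, for $j=N,\dots,1$, points $x_{j-1}\in x_j+(t_{j-1}-t_j)V\subseteq t_{j-1}V$ with
$$\varphi(x_{j-1})\le\varphi(x_j)-\tfrac c2(t_{j-1}-t_j).$$
Let $\gamma_N$ be the piecewise affine arc with nodes $\gamma_N(0)=0$ and $\gamma_N(t_j)=x_j$. Its increments over $[s,t]$ lie in $(t-s)V$, and
$$\varphi(\gamma_N(t_j))\le\Lambda Rt_N-\tfrac c2(t_j-t_N)\qquad(0\le j\le N).$$
A subsequence of $(\gamma_N)$ converges uniformly to an arc $\gamma$. Its increments over $[s,t]$ also lie in $(t-s)V$, and $\varphi(\gamma(t_j))\le-ct_j/2$ for all $j$. Finally, for $t\in[t_j,t_{j-1}]$,
$$\varphi(\gamma(t))\le-ct_j/2+\Lambda R\theta t_j\le-ct_j/4\le-ct/8.\qquad\square$$

## 3 Regularity Conditions

This section introduces the new conditions and compares them with earlier ones. Put
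$$K=\sum_{j\in J(\bar x)}\operatorname{cone}\partial_cg_j(\bar x),\qquad L=K^\circ=\{d\mid g_j^\circ(\bar x,d)\le0,\ j\in J(\bar x)\},$$
with $K=\{0\}$ if no constraint is active. Then $L^\circ=\operatorname{cl}K$. Further, let
$$L_f=\{d\in L\mid f_i^\circ(\bar x,d)\le0,\ i\in I\},\qquad M^i=\{x\in S\mid f_i(x)\le f_i(\bar x)\}.$$
We recall three conditions.

- (ACQ), the Abadie constraint qualification: $L\subseteq T(S,\bar x)$.
- (EGARC) [19]: $L_f\subseteq\bigcap_{i\in I}T(M^i,\bar x)$.
- (WARC) [16]: $L_f\subseteq T(S,\bar x)$.

**Definition 3.1.** Let $C$ be a closed convex cone. A *$C$-arc* is a Lipschitz map $\gamma:[0,\delta]\to\mathbb R^n$, with $\delta>0$, such that $\gamma(0)=\bar x$ and $\gamma(t)-\gamma(s)\in C$ for $s\le t$. The cone $C$ is *arc-tangent* if every $C$-arc satisfies
$$\liminf_{t\downarrow0}\frac{\operatorname{dist}(\gamma(t),S)}{t}=0.$$

The arcs need not be feasible, and they need not be differentiable at $t=0$. Closed convex subcones of an arc-tangent cone are arc-tangent.

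**Definition 3.2.** A *cover* is a family $\mathcal A$ of $l$-tuples $A=(A_1,\dots,A_l)$ of nonempty compact convex sets such that
$$\prod_{i\in I}\partial_bf_i(\bar x)\subseteq\bigcup_{A\in\mathcal A}\prod_{i\in I}A_i.$$
For $A\in\mathcal A$, put $L(A)=\{d\in L\mid\sigma(A_i,d)\le0,\ i\in I\}$.

The *Clarke cover* has the single member $(\partial_cf_1(\bar x),\dots,\partial_cf_l(\bar x))$. The Michel-Penot subdifferentials give another cover with one member. At the other extreme, the *point cover* consists of all tuples $(\{\xi_1\},\dots,\{\xi_l\})$ with $\xi_i\in\partial_bf_i(\bar x)$.

The new conditions are the following.

- (AACQ), the *arc Abadie constraint qualification*: $L$ is arc-tangent.
- (ACQ$_k$), for $k\ge1$: $\operatorname{cone}\{d^1,\dots,d^k\}$ is arc-tangent for all $d^1,\dots,d^k\in L$.
- (AARC), the *arc Abadie regularity condition* for a cover $\mathcal A$: $\operatorname{cone}\{d^1,\dots,d^p\}$ is arc-tangent whenever $p\ge1$, the members $A^1,\dots,A^p\in\mathcal A$ are distinct, and $d^r\in L(A^r)$ for each $r$.

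Clearly (AACQ) implies every (ACQ$_k$), and it implies (AARC) for every cover.

**Theorem 3.3.** *The ray $\operatorname{cone}\{d\}$ is arc-tangent if and only if $d\in T(S,\bar x)$. Hence (ACQ$_1$) is (ACQ), and (AARC) for the Clarke cover is (WARC).*

*Proof.* Necessity follows by testing the arc $\bar x+td$. For sufficiency we may assume $d\ne0$. An arc of the ray has the form $\bar x+\alpha(t)d$, where $\alpha$ is continuous and nondecreasing and $0\le\alpha(t)\le\Lambda t$ for some $\Lambda$. If $\alpha$ vanishes near $0$, there is nothing to prove.

Otherwise choose $s_k\downarrow0$ with $\operatorname{dist}(\bar x+s_kd,S)/s_k\to0$. For large $k$ there is $t_k$ with $\alpha(t_k)=s_k$. Then $t_k\to0$ and $s_k\le\Lambda t_k$, so $\operatorname{dist}(\bar x+\alpha(t_k)d,S)/t_k\to0$. □

**Theorem 3.4.** *Each of the following implies (AACQ).*

(i) *There is one sequence $t_k\downarrow0$ such that $\operatorname{dist}(\bar x+t_kd,S)/t_k\to0$ for every $d\in L$.*

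(ii) *(ACQ) holds and $S$ is convex or semialgebraic.*

(iii) *For some $\kappa>0$, the error bound $\operatorname{dist}(x,S)\le\kappa\max\{0,g_1(x),\dots,g_m(x)\}$ holds near $\bar x$.*

(iv) *There is $e$ with $g_j^\circ(\bar x,e)<0$ for all $j\in J(\bar x)$. This is the case under the Cottle-type condition (GCRC) of* [19].

*Proof.* Assume (i), and let $\gamma$ be an $L$-arc. The vectors $(\gamma(t_k)-\bar x)/t_k$ are bounded and lie in $L$, so a subsequence tends to some $d\in L$. Along it, $\operatorname{dist}(\gamma(t_k),S)/t_k\to0$.

In the other cases we show that $q(t)=\operatorname{dist}(\bar x+td,S)/t\to0$ as $t\downarrow0$ for every $d\in L$, which gives (i). Under (ii), the bounded function $q$ is monotone or semialgebraic. It therefore has a limit, which is $0$ by (ACQ). Under (iii), use $g_j(\bar x+td)\le o(t)$ for active $j$. Under (iv), for each $\varepsilon>0$ the point $\bar x+t(d+\varepsilon e)$ is feasible for small $t$, so $\limsup_{t\downarrow0}q(t)\le\varepsilon|e|$. □

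Since $M^i\subseteq S$, we obtain the following picture:
$$\text{GCRC}\Rightarrow\text{AACQ}\Rightarrow\cdots\Rightarrow\text{ACQ}_2\Rightarrow\text{ACQ}_1=\text{ACQ}\Rightarrow\text{WARC}\Leftarrow\text{EGARC}.$$

**Remark 3.5.** No implication (ACQ$_{k+1}$) $\Rightarrow$ (ACQ$_k$) can be reversed. The next example shows this in $\mathbb R^{k+1}$.

**Example 3.6.** Let $n\ge2$ and $\bar x=0$, and write $x=(x_1,x')\in\mathbb R\times\mathbb R^{n-1}$. Put
$$p(\tau)=(\sin\tau,\sin2\tau,\dots,\sin(n-1)\tau).$$
Let $\psi(s)=s\,p(\ln s)$ for $s>0$ and $\psi(s)=0$ for $s\le0$. The map $\psi$ is Lipschitz, with constant $\Lambda$, say. Define
$$F(x)=2|x'-\psi(x_1)|-x_1,\qquad g(x)=(\min\{F(x),0\})^2.$$
With the single constraint $g\le0$, we have $S=\{F\ge0\}$ and $\partial_cg(0)=\{0\}$. Thus $K=\{0\}$ and $L=\mathbb R^n$.

We first verify (ACQ$_{n-1}$). A cone with $n-1$ generators lies in a hyperplane $w^\perp$, where $w=(w_1,w')$ and $|w|=1$. Suppose that an arc of this cone avoids $S$ for all small $t>0$. Its first coordinate is then positive for such $t$, and so takes every small positive value $s$. The corresponding point $(s,x')$ satisfies $|x'-\psi(s)|<s/2$ and $w_1s+\langle w',x'\rangle=0$. By periodicity of $p$,
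$$|w_1+\langle w',p(\tau)\rangle|\le1/2\quad\text{for all }\tau.$$
But the mean square of the left side over a period is $w_1^2+|w'|^2/2\ge1/2$, a contradiction. So every arc of the cone meets $S$ at arbitrarily small positive times.

On the other hand, the arc $\gamma(t)=(t,\psi(t))$ satisfies $F(\gamma(t))=-t$. As $F$ is Lipschitz, $\operatorname{dist}(\gamma(t),S)/t$ is bounded away from $0$. Let $e^1,\dots,e^n$ be the vertices of a simplex in $\mathbb R^{n-1}$ containing the ball of radius $\Lambda$ about the origin. The increments of $\gamma$ lie in $\operatorname{cone}\{(1,e^1),\dots,(1,e^n)\}$. Hence (ACQ$_n$) fails.

**Remark 3.7.** The usual derivation of limiting multiplier rules estimates the limiting normal cone $N(S,\bar x)$ by constraint subgradients. (AACQ) requires neither such an estimate nor an error bound.

**Example 3.8.** Let $\bar x=0$, let $S=\{0\}\cup\bigcup_{k\ge1}\{x\mid|x|=2^{-k}\}$, and let $g=\operatorname{dist}(\cdot,S)^2$. Then $K=\{0\}$ and $L=\mathbb R^n$. The error bound fails, and $N(S,0)=\mathbb R^n\not\subseteq K$. However, by the intermediate value theorem, every arc starting at $0$ meets $S$ at arbitrarily small positive times. So (AACQ) holds.

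## 4 Strong Kuhn-Tucker Conditions

We say that the strong Kuhn-Tucker conditions hold *with the sets* $X_1,\dots,X_l$ if there are $\lambda\in\mathbb R^l$ and $u\in\mathbb R^m$ such that
$$0\in\sum_{i\in I}\lambda_iX_i+\sum_{j\in J}u_j\partial_cg_j(\bar x),\tag{4.1}$$
$$\lambda_i>0\ \ (i\in I),\qquad u_j\ge0,\quad u_jg_j(\bar x)=0\ \ (j\in J).\tag{4.2}$$
Equivalently, $0\in\sum_i\lambda_iX_i+K$ for some positive $\lambda_i$.

Zhao's theorem [19, Theorem 4.2] gives these conditions with $X_i=\partial_cf_i(\bar x)$ at a Geoffrion properly efficient solution. It assumes (EGARC) and the closedness of the cones $K+\sum_{k\ne i}\operatorname{cone}\partial_cf_k(\bar x)$, $i\in I$. Our extensions rest on the following result, which involves no closedness assumption on $K$.

**Theorem 4.1.** *Let $\bar x$ be locally Geoffrion properly efficient with constant $M$, and let $C$ be an arc-tangent closed convex cone. Then there is $\lambda\in[1,a]^l$ with*
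$$0\in\sum_{i\in I}\lambda_i\partial_bf_i(\bar x)+C^\circ.$$

*Proof.* Take $\varphi$ and $Z$ from Lemma 2.6, and suppose that $Z\cap(-C^\circ)=\varnothing$. Put $V=C\cap\mathbb B$. The continuous function $z\mapsto\min_{v\in V}\langle z,v\rangle$ is negative on the compact set $Z$. Hence it is at most $-c$ there, for some $c>0$. Since $\partial_b\varphi(\bar x)\subseteq Z$, Lemma 2.8 provides a $C$-arc $\gamma$ with $\varphi(\gamma(t))\le-ct/8$.

Let $x(t)$ be a point of $S$ nearest to $\gamma(t)$. Then $x(t)\to\bar x$ as $t\downarrow0$. If $\Lambda>0$ is a Lipschitz constant of $\varphi$ near $\bar x$, then for small $t$
$$0\le\varphi(x(t))\le-ct/8+\Lambda\operatorname{dist}(\gamma(t),S).$$
Thus $\operatorname{dist}(\gamma(t),S)/t\ge c/(8\Lambda)$, which contradicts the arc-tangency of $C$. □

**Remark 4.2.** When $C$ is a ray, Theorem 4.1 gives $\sum_i\lambda_if_i^\circ(\bar x,d)\ge0$ for the tangent direction $d$ generating it. This yields the primal result [19, Theorem 4.1], and also its improvement under (WARC) in [16].

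For $l\ge2$ and $M\ge1$, the bound $a=(l-1)M$ is sharp. The unconstrained problem with $f(x)=(x,-Mx,\dots,-Mx)$ on $\mathbb R$ has Geoffrion constant $M$, and its multipliers satisfy $\lambda_1=M\sum_{i\ge2}\lambda_i$.

For a member $A$ of a cover, put
$$D(A)=K+\sum_{k\in I}\operatorname{cone}A_k,\qquad D_i(A)=K+\sum_{k\ne i}\operatorname{cone}A_k.$$

**Theorem 4.3.** *Let $\bar x$ be locally Geoffrion properly efficient. Assume that (AARC) holds for a cover $\mathcal A$ and that*
$$\operatorname{cl}D_i(A)\subseteq D(A)\qquad(A\in\mathcal A,\ i\in I).\tag{4.3}$$
*Then the strong Kuhn-Tucker conditions hold with $A_1,\dots,A_l$ for some $A\in\mathcal A$.*

*Proof.* Suppose that they fail for every member, and fix $A\in\mathcal A$. If $0\in A_i+D(A)$ for every $i$, we add these $l$ inclusions. By convexity of the sets $A_k$ and $K$, we get $0\in\sum_k\lambda_kA_k+K$ with all $\lambda_k\ge1$, which is excluded.

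Hence, by (4.3), some $A_i$ is disjoint from the closed convex cone $-\operatorname{cl}D_i(A)$. Strict separation gives $d_A\in D_i(A)^\circ$ with $\sigma(A_i,d_A)<0$. Therefore $d_A\in L(A)$, and
$$\Big\langle\sum_{k\in I}\lambda_k\xi_k,\ d_A\Big\rangle<0\qquad\text{whenever all }\lambda_k>0\text{ and }\xi_k\in A_k.$$

By Definition 3.2, the open half-spaces $\{z\mid\langle z,d_A\rangle<0\}$, $A\in\mathcal A$, cover the compact set $Z$ of (2.1). Choose a finite subcover, corresponding to distinct members $A^1,\dots,A^p$. By (AARC), the cone $C=\operatorname{cone}\{d_{A^1},\dots,d_{A^p}\}$ is arc-tangent. Theorem 4.1 gives $z\in Z$ with $-z\in C^\circ$. Then $\langle z,d_{A^r}\rangle\ge0$ for every $r$, a contradiction. □

**Remark 4.4.** For the Clarke cover, (AARC) is (WARC), which follows from (EGARC). Condition (4.3) holds if all the cones $D_i(A)$ are closed, and also if the single cone $D(A)$ is closed. Thus Theorem 4.3 contains [19, Theorem 4.2]. The separation step is the standard one behind Tucker-type theorems [5, 7], and the new ingredient is the passage to several members.

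For the point cover, (4.3) is automatic when $K$ is polyhedral, for instance when the constraints are $C^1$. The conclusion then holds with the generally nonconvex sets $\partial_bf_i(\bar x)\subseteq\partial f_i(\bar x)$.

**Example 4.5.** Condition (4.3) is strictly weaker than Zhao's closedness assumption. As in [19, Example 4.6], let $g$ be the support function of
$$\{x\in\mathbb R^2\mid x_1^2+(x_2+1)^2\le1,\ x_1\le0\}.$$
Take $f(x)=(x_1,-x_1)$ and $\bar x=0$, which is properly efficient. Here $S=L=\mathbb R^2_+$ and $K=\{x_1\le0,\ x_2<0\}\cup\{0\}$. For the Clarke cover,
$$D_2(A)=\{x_2<0\}\cup\{x_1\ge0,\ x_2=0\}$$
is not closed, whereas $D(A)=\{x_2\le0\}$ is closed. So Theorem 4.3 applies.

Under the constraint qualifications, no closedness assumption involving the objectives is needed.

**Theorem 4.6.** *Let $K$ be closed, and let $\bar x$ be locally Geoffrion properly efficient with constant $M$.*

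(i) *Under (AACQ), conditions (4.1)–(4.2) hold with $X_i=\partial_bf_i(\bar x)$ and $\lambda\in[1,a]^l$. In particular, they hold with $X_i=\partial f_i(\bar x)$.*

(ii) *Under (ACQ$_k$), every cover with at most $k$ members has a member $A$ for which (4.1)–(4.2) hold with $X_i=A_i$ and $\lambda\in[1,a]^l$.*

*Proof.* For (i), apply Theorem 4.1 to $C=L$, noting that $L^\circ=K$. Then use Lemma 2.5.

For (ii), put $Z_A=\sum_i\{\mu\xi\mid\mu\in[1,a],\ \xi\in A_i\}$. These sets are compact and convex, and their union contains $Z$. Suppose that each of them misses $-K$. Strict separation gives $d_A\in L$ with $\langle z,d_A\rangle<0$ for all $z\in Z_A$. The cone generated by these at most $k$ vectors is arc-tangent. By Theorem 4.1, some $z\in Z$ satisfies $\langle z,d_A\rangle\ge0$ for every $A$. This is impossible. □

We now show that these constraint qualifications cannot be weakened. The construction uses a value function of the kind familiar from dynamic programming.

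**Lemma 4.7.** *Let $C$ be a closed convex cone that is not arc-tangent. Then there is a $1$-Lipschitz function $h:\mathbb R^n\to\mathbb R$ with*
$$h(\bar x)=0,\qquad h\ge0\ \text{ on }S,\qquad\partial h(\bar x)\cap(-C^\circ)=\varnothing.$$

*Proof.* Take $\bar x=0$. There are $c>0$ and a $C$-arc $\gamma:[0,\delta]\to\mathbb R^n$ with $\operatorname{dist}(\gamma(t),S)\ge2ct$ on $[0,\delta]$. Let $R$ be a Lipschitz constant of $\gamma$, and define
$$h(x)=\min_{0\le t\le\delta}\{|x-\gamma(t)|-ct\}.$$
This function is $1$-Lipschitz and nonnegative on $S$. Also $h(x)\le|x|$, so $h(0)=0$.

Let $|x|<c\delta/2$. Since $|\gamma(\delta)|\ge2c\delta$, we have $|x-\gamma(\delta)|-c\delta>|x|$. So the minimum defining $h(x)$ is attained at some $t<\delta$. For small $s>0$, put
$$w_s=\frac{\gamma(t+s)-\gamma(t)}{s}\in C\cap R\mathbb B.$$
Using the time $t+s$ in the definition of $h(x+sw_s)$ gives
$$h(x+sw_s)\le h(x)-cs.\tag{4.4}$$
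If $\xi\in\hat\partial h(x)$ and $w$ is a cluster point of $w_s$ as $s\downarrow0$, then (4.4) implies $\langle\xi,w\rangle\le-c$.

Since $C\cap R\mathbb B$ is compact, we may pass to limiting subgradients. For each $\xi\in\partial h(0)$ there is $w\in C$ with $\langle\xi,w\rangle\le-c$. Hence $-\xi\notin C^\circ$. □

Thus the arc-tangent cones are exactly the closed convex cones for which Theorem 4.1 is valid for all objectives.

**Theorem 4.8.** *Fix the constraints, the point $\bar x\in S$ and the number $l\ge1$. Let $\mathcal F$ be the class of locally Lipschitz maps $f:\mathbb R^n\to\mathbb R^l$ for which $\bar x$ is locally Geoffrion properly efficient. Consider the statements:*

(a) *(AACQ) holds.*

(b) *For every $f\in\mathcal F$, the strong Kuhn-Tucker conditions hold with the sets $\partial_bf_i(\bar x)$.*

(c) *For every $f\in\mathcal F$, the strong Kuhn-Tucker conditions hold with the sets $\partial f_i(\bar x)$.*

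*Then the following assertions are true.*

(i) *Always* (b) $\Rightarrow$ (c) $\Rightarrow$ (a). *If $K$ is closed, the three statements are equivalent.*

(ii) *Suppose that the active constraints are Clarke regular at $\bar x$, so that $\partial_cg_j(\bar x)=\partial g_j(\bar x)$ for $j\in J(\bar x)$. Then each of* (b) *and* (c) *holds if and only if (AACQ) holds and $K$ is closed.*

(iii) *Let $K$ be closed and $k\ge1$. Then (ACQ$_k$) holds if and only if, for every $f\in\mathcal F$, every cover with at most $k$ members has a member with which the strong Kuhn-Tucker conditions hold.*

*Proof.* Observe first that if $\bar x$ minimizes a locally Lipschitz function $h$ on $S$, then $(h,0,\dots,0)\in\mathcal F$.

(i) Lemma 2.5 gives (b) $\Rightarrow$ (c). If $K$ is closed, Theorem 4.6 gives (a) $\Rightarrow$ (b). If (a) fails, take $h$ from Lemma 4.7 with $C=L$. Since $K\subseteq L^\circ$, we have $0\notin\lambda_1\partial h(\bar x)+K$ for all $\lambda_1>0$. So (c) fails for $(h,0,\dots,0)$.

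(ii) In view of (i), it remains to show that (c) forces $K$ to be closed. By regularity, $g_j^\circ(\bar x,\cdot)$ is the ordinary directional derivative of $g_j$ for each active $j$. As $g_j$ is Lipschitz, it follows that $T(S,\bar x)\subseteq L$. Hence every $w\in\operatorname{cl}K=L^\circ$ belongs to $T(S,\bar x)^\circ$.

By [13, Theorem 6.11], each $w\in T(S,\bar x)^\circ$ is the gradient at $\bar x$ of a $C^1$ function $q$ that attains its maximum over $S$ at $\bar x$. Applying (c) to $(-q,0,\dots,0)$ gives $w\in K$.

(iii) One direction is Theorem 4.6 (ii). Conversely, suppose that $C=\operatorname{cone}\{d^1,\dots,d^k\}$, with $d^r\in L$, is not arc-tangent. Take $h$ from Lemma 4.7. Then $\min_r\langle\xi,d^r\rangle<0$ for all $\xi\in\partial h(\bar x)$. By compactness there is $\beta>0$ such that $\partial h(\bar x)$ is covered by the compact convex sets
$$H_r=\{\xi\in\mathbb B\mid\langle\xi,d^r\rangle\le-\beta\},\qquad r=1,\dots,k.$$
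The tuples $(H_r,\{0\},\dots,\{0\})$ with $H_r\ne\varnothing$ form a cover for $(h,0,\dots,0)$. For $\xi\in H_r$, $w\in K$ and $\lambda_1>0$, we have $\langle\lambda_1\xi+w,d^r\rangle<0$. So no member satisfies the strong Kuhn-Tucker conditions. □

**Remark 4.9.** Taking $l=1$ in Theorem 4.8 (i), we see that any constraint qualification which yields the limiting multiplier rule for all Lipschitz objectives implies (AACQ). This applies, for example, to the asymptotic regularity of [12]. The next example shows that the new rule can reject a point which passes the Clarke, Michel-Penot and normal cone tests.

**Example 4.10.** Take the constraint of Example 3.8 and $f(x)=(-|x|,|x|^2)$. The point $\bar x=0$ is efficient. Here $L_f=\{0\}$, and Zhao's two cones are $\{0\}$ and $\mathbb R^n$. So his regularity and closedness assumptions hold. His conclusion holds too, since $\partial_cf_1(0)=\partial_\diamond f_1(0)=\mathbb B$. A rule involving $N(S,0)=\mathbb R^n$ gives no information either.

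However, $\partial f_1(0)$ is the unit sphere, $\partial f_2(0)=\{0\}$ and $K=\{0\}$. Theorem 4.6 (i) therefore shows that $0$ is not locally properly efficient.

Now add a variable $z\in\mathbb R$, the constraint $z^2\le0$ and the objectives $z$ and $-z$. Then (ACQ) fails. But for the point cover, every $L(A)$ lies in the arc-tangent cone $\mathbb R^n\times\{0\}$. So (AARC) holds, and Theorem 4.3 still rejects the origin.

**Remark 4.11.** Zhao's hypotheses do not give the limiting rule, even when (ACQ) is added to them.

**Example 4.12.** In Example 3.6, take $f=(F,0)$. The origin is properly efficient, and (ACQ) holds. Let $d=(d_1,d')\ne0$.

If $d_1\le0$, then $F(td)/t=2|d'|-d_1>0$. If $d_1>0$, then
$$F(td)/t=2|d'-d_1p(\ln(td_1))|-d_1.$$
The mean of $|d'-d_1p|^2$ over a period is at least $d_1^2/2$, so the upper limit of this quotient as $t\downarrow0$ is positive. Thus $F^\circ(0,d)>0$ for all $d\neq0$. It follows that $L_f=\{0\}$ and that Zhao's cones are $\{0\}$ and $\mathbb R^n$. All his hypotheses hold.

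For any $x$ and $s>0$, put $w_s=(1,(\psi(x_1+s)-\psi(x_1))/s)$. Then $F(x+sw_s)=F(x)-s$ and $|w_s|\le1+\Lambda$. So every Fréchet subgradient of $F$ has norm at least $1/(1+\Lambda)$, and $0\notin\partial F(0)$. Since $K=\{0\}$, conditions (4.1)–(4.2) fail with the limiting subdifferentials.

## 5 Concluding Remarks

Testing tangency along arcs extends Zhao's theorem to nonconvex subdifferentials of the objectives. When $K$ is closed, (AACQ) is the weakest constraint qualification for the strong rule with limiting subgradients of the objectives. Under the same assumption, (ACQ$_k$) is the weakest one for the rule with $k$ convex pieces. For Clarke regular constraints, the characterization of the limiting rule needs no prior closedness assumption.

The necessity results concern conditions on the constraints that must serve all objectives. We do not claim that (AARC) is the weakest condition for a fixed objective. For constraints that are not Clarke regular, we have not characterized the case of a nonclosed $K$, nor the rule in which their Clarke subdifferentials are also replaced by limiting ones.
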